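# The exact correlation threshold for Forward-Lasso adaptive shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block FLASH is a variable selection method that follows the Lasso path, removes the penalty from the variables selected so far, and then resumes. Radchenko and James (2011) showed that it tolerates more correlation than the Lasso, provided the $S$ nonzero coefficients exceed a multiple of $\sqrt{S\log p}$ and contain a gap of order $\sqrt S$. We replace their sufficient condition by one that is necessary and sufficient, for every set of coefficient magnitudes and every noise level. No gap is required, and the signal strength drops to order $\sqrt{\log p}$. The condition covers problems on which Forward Selection and every thresholded Lasso estimator fail. We also determine the largest correlation that can be handled with any given number of Forward steps.

## 1. Introduction

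We work with the linear model
$$Y=X\beta+\varepsilon, \tag{1}$$
where the columns $X_1,\dots,X_p$ have unit norm and only the $S$ coefficients indexed by $K$ are nonzero. Write $b_1\ge\dots\ge b_S>0$ for their magnitudes. An estimator recovers the signed support if $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$. Guarantees of this kind are often stated through a bound $\mu$ on the coherence, $\max_{i\ne j}|X_i^TX_j|$. The Lasso [Tibshirani (1996)] needs $\mu<1/(2S-1)$, whatever the magnitudes [Zhao and Yu (2006); Radchenko and James (2011), Claim 1].

Radchenko and James (2011) passed this bound with block FLASH, which inserts one Forward Selection step into the Lasso path. Take two nonzero coefficients whose magnitudes have ratio $R>1$. Let $q_1$ be the fraction of the $b_j$ at or above the larger magnitude, and $q_2$ the fraction at or below the smaller. Their Theorem 1 gives signed support recovery, with probability tending to one, if
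$$b_S>c_1\sqrt{S\log p},\qquad R>c_3\sqrt S,\qquad \mu<(1-\xi)\mu_{\rm FL}, \tag{2}$$
where $\xi>0$ is fixed and
$$\mu_{\rm FL}=\min\left\{\frac1{2(1-q_2)S-1},\ \frac1{(2-q_1)S}\right\}.$$

The closest later results come from signal processing. Herzet et al. (2013) proved that $\mu<1/(2S-k-1)$ is the sharp condition for noiseless $L_1$ recovery when $k<S$ signal variables are known in advance. Herzet, Drémeau and Soussen (2016) proved that noiseless Forward Selection succeeds if
$$\mu<1/S\quad\text{and}\quad (1-r\mu)\,b_r>2\mu(S-r)\,b_{r+1}\ \text{ for all } r<S, \tag{3}$$
and extended this to noisy data. Studer (2015) also gives guarantees that depend on the magnitudes. Signal strength of order $\sqrt{\log p}$ is known to suffice at smaller coherence, for example for the thresholded Lasso below $1/(7S)$ [Lounici (2008)]. Other methods that unpenalize a selected set have been analyzed under null space, sparse eigenvalue or irrepresentable conditions [Wang and Yin (2010); Zhang (2013); Weng, Feng and Qiao (2019)].

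In this paper we show that the coherence threshold of block FLASH is exactly
$$\mu^*=\frac1{\Gamma-1},\qquad 
\Gamma=\min_{1\le k\le S}\max\Bigl\{2\sum_{j=1}^S\min(b_j/b_k,1),\ \ 2S-k\Bigr\}. \tag{4}$$
Below $(1-\xi)\mu^*$ the method succeeds on every design once $b_S$ exceeds a multiple of $\sqrt{\log p}$. Above $\mu^*$ there are designs on which no choice of tuning parameters works. In particular, both factors of $\sqrt S$ in (2) can be removed. For normally distributed coefficients, $S\mu^*$ tends to $0.671$, whereas the Lasso bound and (2) both give $1/2$.

Section 2 presents the main results and a rule for tuning. Section 3 allows several Forward steps, Section 4 evaluates the thresholds for random coefficients, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The block FLASH estimator

We use the penalized formulation from Sections 4.1 and 6 of Radchenko and James (2011). For an index set $\mathcal A$ and $\lambda>0$, consider
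$$\min_\gamma\ \tfrac12\|Y-X\gamma\|^2+\lambda\sum_{j\notin\mathcal A}|\gamma_j|. \tag{5}$$
Block FLASH first solves (5) with $\mathcal A=\varnothing$ and $\lambda=\lambda_1$. The Forward step sets $\mathcal A$ equal to the support of this fit. The estimator is the solution of (5) for the new $\mathcal A$ and $\lambda=\lambda_2$. The optional final relaxation toward least squares acts on a model that has already been selected, and we omit it except in Section 2.4.

Fix $b=(b_1,\dots,b_S)$, $\mu>0$ and $\eta>0$. We call a method *guaranteed* at $(b,\mu,\eta)$ if some choice of its tuning parameters recovers the signed support whenever $X$ has coherence at most $\mu$, $\beta$ has magnitudes $b$, and $\|X^T\varepsilon\|_\infty\le\eta$. In our positive results all minimizers are unique. Our negative results hold for every choice of minimizers.

### 2.2. Block FLASH versus the Lasso and Forward Selection

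FLASH was motivated by the idea that an intermediate amount of shrinkage can work when both extremes fail. The following example shows that this happens even when block FLASH is held to a worst case guarantee.

**Claim 1.** *Let $s$ be a positive integer, $S=20s$ and $\mu=1/(29s-1)$. Let $\beta$ have $12s$ entries equal to $4a$, $4s$ entries equal to $a$ and $4s$ entries equal to $-a$, where $a>58\eta$. Then block FLASH is guaranteed. However, there is a design with coherence $\mu$ on which, whenever $\|X^T\varepsilon\|_\infty\le\eta$:*

*(a) no model on the Forward Selection path equals $K$;*

*(b) no Lasso solution, thresholded at any level, has support $K$.*

Hence our guarantee cannot be matched by any result for Forward Selection or the thresholded Lasso. The design also has fewer than $2S$ columns that are linearly dependent. Results that require positive sparse eigenvalues of order $2S$ therefore do not apply to it.

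### 2.3. Theoretical arguments

Suppose that the $g$ largest coefficients are unpenalized and we wish to bring in the $k$ largest. The difficulty of this step turns out to be
$$D(g,k)=g+2\sum_{j=g+1}^S\min(b_j/b_k,1).$$
An unpenalized variable costs one unit and a shrunk variable costs two. A variable that has not yet entered costs an amount proportional to its size. Since $D(k,S)=2S-k$, we have $\Gamma=\min_k\max\{D(0,k),D(k,S)\}$.

**Theorem 1.** *Block FLASH is guaranteed at $(b,\mu,\eta)$ if and only if, for some $k\in\{1,\dots,S\}$,*
$$b_k\bigl\{1-\mu\,(D(0,k)-1)\bigr\}>2\eta\quad\text{and}\quad b_S\bigl\{1-\mu\,(2S-k-1)\bigr\}>2\eta. \tag{6}$$
*If (6) holds, one may take $\lambda_1=(1+\mu)b_k/2$ and $\lambda_2=(1+\mu)b_S/2$. If it fails for every $k$, there is an instance on which no block FLASH estimator has support $K$.*

Condition (6) can be met for small $\eta$ exactly when $\mu<\mu^*$. Because $D(0,k)\ge2k$, we always have $\lceil4S/3\rceil\le\Gamma\le2S$. The choice $k=1$ shows that $\mu^*$ strictly exceeds the Lasso bound unless all the magnitudes are equal.

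The same threshold governs random errors.

**Theorem 2.** *Let $0<\xi<1$.*

*(a) Suppose the errors are independent with $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. If*
$$\mu\le(1-\xi)\mu^*\quad\text{and}\quad b_S>4\sigma\sqrt{\log p}/\xi,$$
*then on every design with coherence at most $\mu$, block FLASH, tuned as in Theorem 1, recovers the signed support with probability at least $1-2/p$.*

*(b) Suppose the errors are independent $N(0,\sigma^2)$, and*
$$(1+\xi)\mu^*\le\mu<1/S\quad\text{and}\quad b_S\ge20\sigma\sqrt{\log p}/\xi.$$
*Let $d\ge1$ be an integer with $S+d\le p$ and $S+d<1+1/\mu$. Then there are a design with coherence $\mu$ and a $\beta$ with magnitudes $b$ for which, with probability at least $1-2^{-d}-2/p$, no block FLASH estimator has support $K$.*

If $\mu=(1+\xi)\mu^*$ with $\xi<1/3$ fixed, then $1+1/\mu\ge4S/(3+3\xi)$. Thus $d$ can grow, and the failure probability tends to one, as $S$ and $p-S$ grow.

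To compare with (2), take $k=q_1S$. Then
$$D(0,k)\le2(1-q_2)S+2q_2S/R,\qquad D(k,S)=(2-q_1)S.$$
As $2q_2\le2-q_1$, it follows that $1/\mu^*\le(1+1/R)/\mu_{\rm FL}$. Applying Theorem 2(a) with $\xi/2$ now gives the conclusion of Radchenko and James under
$$b_S>8\sigma\sqrt{\log p}/\xi,\qquad R\ge2/\xi,\qquad\mu<(1-\xi)\mu_{\rm FL}.$$
The first two conditions no longer involve $S$.

### 2.4. Selection of tuning parameters

The penalties in Theorem 1 depend on the magnitudes. The next rule uses neither the magnitudes nor the noise level.

**Claim 2.** *Under the assumptions of Theorem 2(a), let*
$$k=\max\{1,\lceil2S-1-(1-\xi)/\mu\rceil\}.$$
*Take the Forward step on the first Lasso segment with at least $k$ nonzero coefficients. Stop the second path on its first segment with at least $S$ nonzero coefficients, and refit by least squares. The result has the correct signed support with probability at least $1-2/p$.*

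Some side information, such as $S$, is unavoidable. Take 19 predictors with all correlations equal to $-1/18$, so that they sum to zero. Let $\beta$ have four entries $4a$, seven entries $3a$ and eight zeros. Subtracting $3a$ from every entry changes the support but not the distribution of $Y$. Both vectors have $\Gamma<19$, as the choices $k=4$ and $k=8$ show. Block FLASH can therefore recover either one for large $a$, but no rule based on the data alone can recover both.

## 3. Extending to several Forward steps

FLASH with $m$ Forward steps starts from $\mathcal A_0=\varnothing$. At stage $r=1,\dots,m+1$ it solves (5) with $\mathcal A_{r-1}$ and a penalty $\lambda_r$, and forms $\mathcal A_r$ by adding the support of the fit to $\mathcal A_{r-1}$. The last fit is the estimator. Block FLASH is the case $m=1$.

A small signal variable that is unpenalized early can cost more at a later stage than it would have cost if left out. We therefore track both a lower bound $k_r$ and an upper bound $\ell_r$ on the selected set. Put $b_{S+1}=0$.

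**Theorem 3.** *(a) Let $0=k_0<k_1\le\dots\le k_{m+1}=S$ and $0=\ell_0\le\ell_1\le\dots\le\ell_{m+1}=S$, with $k_r\le\ell_r$. Define*
$$D_r=D(k_{r-1},k_r)+\sum_{k_{r-1}<j\le\ell_{r-1}}(1-2b_j/b_{k_r})_+ .$$
*FLASH with $m$ Forward steps and $\lambda_r=(1+\mu)b_{k_r}/2$ is guaranteed if*
$$b_{k_r}\{1-\mu(D_r-1)\}>2\eta+2b_{\ell_r+1},\qquad r=1,\dots,m+1. \tag{7}$$

*(b) If FLASH with at most $m$ Forward steps is guaranteed, then there are $q\le m+1$ and $0=k_0<\dots<k_q=S$ such that*
$$b_{k_r}\bigl\{1-\mu\,(D(k_{r-1},k_r)-1)\bigr\}>2\eta,\qquad r=1,\dots,q. \tag{8}$$

Part (a) covers the Forward Selection condition (3). Indeed, with $k_r=r$ and $\ell_r=S$ for $r\ge1$,
$$D_r-1\le\max\{S,\ r+2(S-r)b_{r+1}/b_r\},$$
so (3) implies (7) for small $\eta$. Together, the two parts determine how much each additional step can achieve.

**Corollary 1.** *Fix $S$, $m$ and $\eta$. There are magnitudes for which FLASH with $m$ Forward steps is guaranteed if and only if*
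$$\mu<\frac1{M-1},\qquad M=\left\lceil\frac S{1-2^{-m-1}}\right\rceil.$$

Thus, for large $S$, every Forward step halves the distance to $1/S$, the coherence at which $S+1$ predictors can be linearly dependent. Reaching that limit takes exactly $\lfloor\log_2S\rfloor$ steps.

## 4. Results for random coefficients

Now let the magnitudes be $S$ independent copies of a positive variable $B$ with continuous distribution function $F$, multiplied by an arbitrary scale factor. If $q_1$ and $q_2$ stay away from zero, then $R$ stays bounded. Hence (2) forces $S\mu_{\rm FL}\to1/2$, which is no gain over the Lasso to first order. The exact threshold behaves differently.

**Claim 3.** *The following hold almost surely as $S\to\infty$.*

*(a) If $t_0$ solves $2E\min(B/t,1)=1+F(t)$, then $S\mu^*\to1/\{1+F(t_0)\}>1/2$.*

*(b) Suppose $B$ has a nonincreasing density on $(0,\infty)$. Then the limit in (a) is at least $2/3$. Moreover, let $m\ge1$ and $\mu\le c/S$, where*
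$$c<1-\frac1{6-4(3/4)^m}.$$
*There is a $\xi>0$ such that, for all large $S$, FLASH with $m$ Forward steps is guaranteed whenever $b_S>2\eta/\xi$.*

Part (b) applies to every symmetric unimodal coefficient density centered at zero. The limit in (a) equals $2/3$ for uniform coefficients. Numerically, it is $0.671$ for normal and $0.678$ for double exponential coefficients.

**Table 1.** Limiting values of $S\mu$. The column $m=0$ is the Lasso.

| Forward steps, $m$ | 0 | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|
| Most favorable magnitudes (exact) | 0.500 | 0.750 | 0.875 | 0.938 | 1 |
| Any symmetric unimodal density (sufficient) | 0.500 | 0.667 | 0.733 | 0.768 | 0.833 |

## 5. Discussion

The threshold (4) balances two demands. A late Forward step makes the second stage easier, but requires the Lasso to travel further without selecting a noise variable. Any spread in the magnitudes helps with the second demand, which is why no gap is needed.

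These are worst case statements, and a particular design may be much more forgiving. Block FLASH also does not dominate Forward Selection. Claim 1 favors the former, while for rapidly decaying coefficients (3) exceeds what a single Forward step can achieve. For $m\ge2$, conditions (7) and (8) do not coincide for every $b$. The exact threshold in that case remains open, as do the corresponding questions for global FLASH and for generalized linear models.

## Appendix A: Proofs of the positive results

Relabel so that $K=\{1,\dots,S\}$ and $|\beta_j|=b_j$. Write $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$. The following lemma finds a box that is preserved by coordinatewise minimization. The argument is in the spirit of the analysis of iterative thresholding by Maleki (2009), with side lengths adapted to the magnitudes.

**Lemma 1.** *Suppose $X$ has coherence at most $\mu$, $(S-1)\mu<1$ and $\|X^T\varepsilon\|_\infty\le\eta$. For $\mathcal A\subseteq K$ and $t>0$, set*
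$$W=|\mathcal A|+2\sum_{j\in K\setminus\mathcal A}\min(b_j/t,1),\qquad \Delta=\frac t2\{1-\mu(W-1)\}-\eta.$$
*If $\Delta>0$, then (5) with $\lambda=(1+\mu)t/2$ has a unique minimizer $\hat\gamma$. It satisfies $\|\hat\gamma-\beta\|_\infty<t$, and $\hat\gamma_j=0$ whenever $j\notin\mathcal A$ and $|\beta_j|\le\Delta$.*

*Proof.* Let $v_j=t/2$ for $j\in\mathcal A$ and $v_j=\min(|\beta_j|,t)$ otherwise. Then $\sum_jv_j=tW/2$, and $v_j=0$ outside $K$. Let $\mathcal C=\{\gamma:|\gamma_j-\beta_j|\le v_j\text{ for all }j\}$. For $\gamma\in\mathcal C$, the quantity
$$z_j=X_j^T\varepsilon+\sum_{i\ne j}X_j^TX_i(\beta_i-\gamma_i)$$
satisfies
$$|z_j|\le\eta+\mu(tW/2-v_j)=\lambda-\Delta-\mu v_j. \tag{9}$$
With the other coordinates fixed, the unique minimizer of (5) in coordinate $j$ is $T_j=\beta_j+z_j$ if $j\in\mathcal A$, and $T_j=\operatorname{soft}(\beta_j+z_j,\lambda)$ otherwise. There are three cases.

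1. If $j\in\mathcal A$, then $|T_j-\beta_j|<\lambda-\mu t/2=t/2$.
2. If $j\notin\mathcal A$ and $|\beta_j|<t$, then $|z_j|<\lambda$ places $T_j$ between $0$ and $\beta_j$. So $|T_j-\beta_j|\le|\beta_j|<t$.
3. If $j\notin\mathcal A$ and $|\beta_j|\ge t$, then $|T_j-\beta_j|\le\lambda+|z_j|<2\lambda-\mu t=t$.

In each case, replacing $\gamma_j$ by $T_j$ keeps $\gamma$ in $\mathcal C$. A minimizer $\hat\gamma$ of (5) over the compact set $\mathcal C$ therefore has $\hat\gamma_j=T_j$ for all $j$. These are the optimality conditions of (5), so $\hat\gamma$ is a global minimizer. The three cases give the error bound. If $j\notin\mathcal A$ and $|\beta_j|\le\Delta$, then (9) gives $|\beta_j+z_j|\le\lambda$, so $\hat\gamma_j=0$.

All minimizers share one residual vector, by strict convexity of the squared norm. For $j\notin K$ its inner product with $X_j$ is $z_j\in(-\lambda,\lambda)$, so all minimizers vanish outside $K$. Since $X_K^TX_K$ is strictly diagonally dominant, they coincide. ∎

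*Proof of Theorem 3(a).* Since $D_{m+1}=2S-k_m\ge S$, condition (7) implies $(S-1)\mu<1$. We show by induction that
$$\{1,\dots,k_r\}\subseteq\mathcal A_r\subseteq\{1,\dots,\ell_r\}.$$
Assume this for $r-1$, and take $\mathcal A=\mathcal A_{r-1}$ and $t=b_{k_r}$ in Lemma 1. Moving an index $j$ into $\mathcal A$ raises $W$ by at most $(1-2b_j/t)_+$, so $W\le D_r$. By (7), $\Delta>b_{\ell_r+1}\ge0$. The fit therefore vanishes beyond index $\ell_r$. Its error is below $b_{k_r}$, so its first $k_r$ entries have the correct signs. This completes the induction, and the case $r=m+1$ is the assertion. ∎

*Sufficiency in Theorem 1.* Take $m=1$, $k_1=k$ and $\ell_1=S$. Then (7) is (6). ∎

*Proof of Theorem 2(a).* Put $\eta=2\sigma\sqrt{\log p}$. Each $X_j^T\varepsilon$ is subgaussian with parameter $\sigma$, so
$$P(\|X^T\varepsilon\|_\infty>\eta)\le2pe^{-\eta^2/(2\sigma^2)}=2/p. \tag{10}$$
For an index $k^*$ attaining the minimum in (4), both braces in (6) are at least $\xi$. As $\xi b_S>2\eta$, (6) holds. ∎

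*Proof of Claim 2.* The stated $k$ is the least positive integer with $\mu(2S-k-1)\le1-\xi$. Hence $k\le k^*$ and $D(0,k)\le D(0,k^*)$, so (6) holds for $k$. Work on the event $\|X^T\varepsilon\|_\infty\le\eta$, with $\lambda_1,\lambda_2$ as in Theorem 1.

In Lemma 1 the ratio $\Delta/t$ increases with $t$. So the Lasso support lies in $K$ for all $\lambda\ge\lambda_1$, and it has at least $k$ elements at $\lambda_1$. The rule thus selects a set $\mathcal A\subseteq K$ with $|\mathcal A|\ge k$. For this set and $t=b_S$ we have $W\le2S-k$. The support of the second path therefore lies in $K$ for $\lambda\ge\lambda_2$ and equals $K$ at $\lambda_2$, so the rule stops at $K$. Finally, the least squares error $h$ on $K$ obeys $\|h\|_\infty\le\eta+(S-1)\mu\|h\|_\infty$. By (6), $\|h\|_\infty<b_S/2$. ∎

## Appendix B: Proofs of the negative results

Put $N=1+1/\mu$. Let $J$ strictly contain $K$, let the predictors in $J$ have all correlations equal to $-\mu$, and let the remaining predictors be orthonormal and orthogonal to them. The Gram matrix on $J$ has eigenvalues $1+\mu$ and $\mu(N-|J|)$, so this design exists when $|J|\le N$. The columns in $J$ are independent if $|J|<N$ and sum to zero if $|J|=N$. Such designs were used by Cai, Wang and Xu (2010), Radchenko and James (2011) and Herzet et al. (2013). Here we follow the entire FLASH path on them.

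For $j\in J$, let $u_j=X_j^T\varepsilon/(1+\mu)$ and $x_j=\beta_j+u_j$. For any $\gamma$,
$$X_j^T(Y-X\gamma)=(1+\mu)(x_j-\theta-\gamma_j),\qquad \theta=\frac1N\sum_{i\in J}(\beta_i-\gamma_i). \tag{11}$$
With $\tau=\lambda/(1+\mu)$, every minimizer of (5) therefore satisfies
$$\gamma_j=x_j-\theta\quad(j\in J\cap\mathcal A),\qquad \gamma_j=\operatorname{soft}(x_j-\theta,\tau)\quad(j\in J\setminus\mathcal A). \tag{12}$$
This is a form of the known link between soft thresholding and Huber's location estimator [She and Owen (2011)].

For the rest of this appendix take $\beta_j=b_j$ on $K$. For $i\in J\setminus K$, define
$$\zeta_i=-\sum_{j\in K}u_j-(N-S)u_i.$$
Let $o$ maximize $\zeta_i$, and set $y_j=x_j-u_o$. Then $y_o=0$, and $y_i\ge0$ on $J\setminus K$. Write $y_{(1)}\ge\dots\ge y_{(S)}$ for the values on $K$. Let $D_y$ and $\Gamma_y$ denote $D$ and $\Gamma$ computed from these values.

**Lemma 2.** *Suppose $\zeta_o>0$ and $y_{(S)}>0$.*

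*(a) If a minimizer of (5) vanishes on $J\setminus K$, then $o\notin\mathcal A$.*

*(b) Suppose that all $m+1$ fits in a run of FLASH vanish on $J\setminus K$, and that the last has support $K$. Then there are $q\le m+1$ and $0=k_0<\dots<k_q=S$ with*
$$N>D_y(k_{r-1},k_r)+2\zeta_o/y_{(k_r)},\qquad r=1,\dots,q.$$

*Proof.* Let $\gamma$ be a minimizer that vanishes on $J\setminus K$, and put $\phi=\theta-u_o$ and $T=\phi+\tau$. Since $\gamma_o=0$, (12) gives $|\phi|\le\tau$. Hence $T\ge\max(0,2\phi)$, and $\gamma_j=(y_j-T)_+$ on $K\setminus\mathcal A$. On $K\cap\mathcal A$ we have $\gamma_j=y_j-\phi$. The definition of $\theta$ gives $N\phi=\sum_{j\in K}(y_j-\gamma_j)+\zeta_o$. With $g=|K\cap\mathcal A|$, this becomes
$$(N-g)\phi=\sum_{j\in K\setminus\mathcal A}\min(y_j,T)+\zeta_o. \tag{13}$$
So $\phi>0$. If $o$ were in $\mathcal A$, then (12) would force $\phi=0$. This proves (a).

Since $T\ge2\phi>0$, (13) also yields
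$$N\ge g+2\sum_{j\in K\setminus\mathcal A}\min(y_j/T,1)+2\zeta_o/T. \tag{14}$$
In (b), each stage adds precisely those remaining $j\in K$ for which $y_j>T$. Thus $\mathcal A_r\cap K$ always indexes the largest values of $y$, and it ends as $K$. Discard the stages at which it does not grow. When it grows from $g$ to $k$ elements, we have $T<y_{(k)}$. The right side of (14) strictly decreases in $T$, which gives (b). ∎

*Proof of Theorem 3(b).* First let $\mu<1/S$, and take $J=K\cup\{o\}$. The columns in $J$ are independent, so there is an $\varepsilon$ in their span with $X_j^T\varepsilon=-\eta$ for all $j\in J$. Then $\|X^T\varepsilon\|_\infty=\eta$, $y_j=b_j$ on $K$, and $\zeta_o=N\eta/(1+\mu)=\eta/\mu$.

Suppose some run ends with support $K$. By Lemma 2(a), $o$ is penalized at the last stage. The unpenalized sets are nested, so every fit vanishes at $o$. Lemma 2(b) applies, and multiplying its conclusion by $\mu b_{k_r}$ gives (8).

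Now let $\mu\ge1/S$. A guarantee at $\mu$ is also a guarantee at every $\mu'<1/S$. The last inequality in (8) then gives $b_S(1-S\mu')>2\eta$, which is false for $\mu'$ near $1/S$. So no guarantee holds in this case. ∎

*Necessity in Theorem 1.* Take $m=1$ above. If $q=2$, then (8) is (6) with $k=k_1$. If $q=1$, then (8) implies (6) with $k=S$. The argument used only that the estimator has support $K$, so the last assertion of the theorem follows as well. ∎

*Proof of Theorem 2(b).* Take $|J|=S+d<N$. For $i\in J\setminus K$, the variable $\zeta_i$ is a fixed negative multiple of $\tilde X_i^T\varepsilon$, where
$$\tilde X_i=X_i+(N-S)^{-1}\sum_{j\in K}X_j\ne0.$$
For $i\ne i'$ we have $\tilde X_i^T\tilde X_{i'}=-\mu-\mu S/(N-S)<0$. By the inequality of Slepian (1962), $d$ nondegenerate, centered, jointly Gaussian variables with nonpositive covariances are all nonpositive with probability at most $2^{-d}$. Combining this with (10), with probability at least $1-2^{-d}-2/p$,
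$$\zeta_o>0,\qquad\zeta_i\ne0\text{ for all }i\in J\setminus K,\qquad\|X^T\varepsilon\|_\infty\le2\sigma\sqrt{\log p}.$$
On this event $|y_j-\beta_j|\le\xi b_S/5$ for all $j\in J$. In particular, every value of $y$ on $K$ exceeds every value on $J\setminus K$.

Suppose a block FLASH estimator has support $K$, and let $\mathcal A$ be the support of its first fit. Lemma 2(a) gives $o\notin\mathcal A$. By (12), the first fit then has the form $(y_j-T)_+$ on all of $J$. If $\mathcal A$ contained some $i\in J\setminus K$, it would therefore contain $K$. At the second stage, (13) would give $(N-S)\phi=\zeta_o$, and (12) would give $y_i=\phi$. But then $\zeta_i=\zeta_o-(N-S)y_i=0$, a contradiction. So both fits vanish on $J\setminus K$, and Lemma 2(b) gives $N>\Gamma_y$.

On the other hand, $\mu\ge(1+\xi)\mu^*$ and $N>2$ imply $\Gamma\ge N+\xi(N-1)\ge(1+\xi/2)N$. Hence
$$\Gamma_y\ge\frac{1-\xi/5}{1+\xi/5}\,\Gamma\ge\frac{\Gamma}{1+\xi/2}\ge N,$$
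which is a contradiction. ∎

*Proof of Corollary 1.* Suppose the method is guaranteed. Since $D(g,k)\ge2k-g$, (8) gives $2k_r-k_{r-1}\le M'$, where $M'=\lceil N\rceil-1$. By induction $k_r\le M'(1-2^{-r})$. So $S\le M'(1-2^{-m-1})$, and $M\le M'<N$.

Conversely, let $M<N$ and set $k_r=\ell_r=\min\{S,\,M-\lceil M/2^r\rceil\}$. Then $k_1\ge1$, $k_{m+1}=S$ and $2k_r-k_{r-1}\le M$. Take $b_j=R^{m+2-r}$ for $k_{r-1}<j\le k_r$. As $R\to\infty$, we have $D_r\to2k_r-k_{r-1}<N$, while the right side of (7) divided by $b_{k_r}$ tends to zero. So (7) holds for large $R$. ∎

## Appendix C: Proof of Claim 1

For $k=12s$ we have $D(0,k)=D(k,S)=28s$. Both braces in (6) equal $s/(29s-1)>1/29$, so block FLASH is guaranteed.

For the negative statements, use the design of Appendix B with $|J|=N=29s$. Rescale so that $a=1$ and $|u_j|<0.02$. The columns in $J$ sum to zero, and hence so do the quantities in (11).

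(a) After a least squares fit on a proper subset $Q$ of $J$, (11) shows that $\theta$ is the mean of $x_j$ over $J\setminus Q$. The correlation of a remaining variable in $J$ is $(1+\mu)(x_j-\theta)$, while correlations outside $J$ are below $0.02$ in absolute value.

If $Q$ consists of $r$ variables with coefficient $-1$, then $x_j-\theta$ is within $0.04$ of $\beta_j-\bar\beta_r$, where
$$\bar\beta_r=\frac{48s+r}{29s-r}\in[1.65,\ 2.08].$$
While $r<4s$, the distance $|\beta_j-\bar\beta_r|$ is at least $2.65$ for a remaining negative coefficient and at most $2.35$ for the others. Forward Selection therefore selects the $4s$ negative coefficients first. At that point $\bar\beta_{4s}=2.08$. The noise variables in $J$ are at distance $2.08$, and the remaining signal variables are at distance at most $1.92$. A noise variable enters next and is never removed.

(b) Let $\psi(x)=x-\operatorname{soft}(x,\tau)$, an odd nondecreasing function. By (11) and (12), every Lasso solution satisfies $\sum_{j\in J}\psi(x_j-\theta)=0$. If $\theta\le0.6$, this sum is at least
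$$s\{12\psi(3.38)+4\psi(0.38)-9\psi(0.62)-4\psi(1.62)\}\ \ge\ s\{4\psi(0.38)-\psi(0.62)\}.$$
The right side is positive because $\psi(0.62)\le2\psi(0.38)$. Hence $\theta>0.6$.

Take $i\in J\setminus K$ and $j$ with $\beta_j=1$. Then $x_i<x_j$ and $(x_i+x_j)/2<\theta$, so $|x_i-\theta|>|x_j-\theta|$. By (12), $|\gamma_i|\ge|\gamma_j|$. No threshold can keep $j$ and discard $i$. ∎

## Appendix D: Proof of Claim 3

The quantities $\Gamma$ and $D_r$ are scale invariant, so take the scale factor to be one.

(a) The function $H(t)=2E\min(B/t,1)$ decreases continuously from 2 to 0, so $t_0$ exists. If $F(t_0)=1$, then $H(t_0)<2=1+F(t_0)$. Hence $F(t_0)<1$.

Let $\hat k=\#\{j:b_j\ge t_0\}$ and $\hat H=2\sum_j\min(b_j/t_0,1)$. For $k\le\hat k$ we have $2S-k\ge2S-\hat k$, and for $k>\hat k$ we have $D(0,k)\ge\hat H$. Also $D(0,\hat k)\le\hat H$. Thus $\Gamma$ lies between $\hat H$ and $2S-\hat k$. Divided by $S$, both converge to $1+F(t_0)$ by the strong law of large numbers.

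(b) If the density is nonincreasing and $f$ is nondecreasing, Chebyshev's integral inequality gives
$$E[f(B);B\le t]\le F(t)\,t^{-1}\int_0^tf(v)\,dv.$$
In particular,
$$H(t)\le2-F(t),\qquad E[(2B/t-1)_+;\,B\le t]\le F(t)/4. \tag{15}$$
The first bound gives $F(t_0)\le1/2$, so the limit in (a) is at least $2/3$.

Now let $w=1/\{5-4(3/4)^m\}$ and $F_r=4w\{1-(3/4)^{m+1-r}\}$ for $1\le r\le m$. Then
$$F_1=1-w,\qquad F_m=w,\qquad F_{r-1}-\tfrac34F_r=w.$$
Choose $t_r$ with $F(t_r)=F_r$. In Theorem 3(a), use $k_r=\#\{j:b_j\ge t_r\}$ and $\ell_r=S$ for $1\le r\le m$.

By (15), $\limsup D_1/S\le2-F_1=1+w$. For $2\le r\le m$,
$$D_r\le S+(k_r-k_{r-1})+\sum_{j:\,b_j<t_r}(2b_j/t_r-1)_+,$$
so (15) gives $\limsup D_r/S\le1+F_{r-1}-\frac34F_r=1+w$. Finally, $D_{m+1}/S=2-k_m/S\to1+w$.

The assumption on $c$ says that $c(1+w)<1$. For any positive $\xi<1-c(1+w)$, all the braces in (7) eventually exceed $\xi$. Since $b_{\ell_r+1}=0$, condition (7) holds whenever $b_S>2\eta/\xi$. ∎
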